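# Exact Local Polynomial Estimation in $o(n\log^{d-1}n)$ Time and Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Du (2018) evaluate a box-kernel local polynomial estimator, built from $n$ observations in $d$ dimensions, at $s$ points in $O((n+s)\log^d n)$ time and $O(n\log^d n)$ space. Bentley's divide and conquer lowers the time to $O((n+s)\log^{d-1}n)$, which to our knowledge is still the best bound when $s\asymp n$. We improve on it by a factor of $(\log\log n)^{d-4}$ for arbitrary real data when $d\ge5$, and by a factor of $(\log\log n)^{d-2}$ for $O(\log n)$-bit data when $d\ge3$. The algorithms are exact and deterministic, and they use $O(n)$ working space. They accept any piecewise polynomial kernel and a separate bandwidth at each testing point. The same bounds hold for offline weighted dominance sums. For real data, the saving comes from collecting the identical small subproblems of a range tree and solving them together by one convolution.

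## 1. Introduction

Nonparametric smoothers are a standard way to explore demand, price and risk data when no parametric model is trusted. On large data sets their use is often limited by the cost of evaluating them. Residual analysis and cross-validation, for example, need a fitted value at every observation.

We consider two estimation problems in a fixed dimension $d$. In *regression* one observes $Y_i=m_0(X_i)+\xi_i$ at design points $X_1,\dots,X_n\in\mathbb R^d$ and estimates $m_0$. In *density estimation* the $X_i$ are sampled from an unknown density $f_0$, which is the target. Local polynomial regression (Fan and Gijbels 1996) handles both by solving a small weighted least squares problem at each of the testing points $z_1,\dots,z_s$. Done directly, this takes $O(ns)$ time.

Fast exact methods are known in one dimension (Seifert et al. 1994) and for testing points on a grid (Langrené and Warin 2019). For arbitrary testing points and the box kernel, Wang, Wu and Du (2018) obtained $O((n+s)\log^d n)$ time using hashed binary indexed trees. Langrené and Warin (2020) wrote a range of kernel sums as weighted empirical distribution functions, also called *dominance sums*, and evaluated them with the algorithm of Bentley (1980). This takes $O((n+s)\log^{d-1}n)$ time.

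Bentley's bound can be beaten when $n$ and $s$ are of different orders, by using trees of high degree (Bentley and Maurer 1980). It can also be beaten when all weights equal one, where Chan and Pătraşcu (2010) achieve $O(n\log^{d-2+1/d}n)$ time. Neither result covers fitting a regression at its own design points. In that problem $s=n$, and the weights are responses multiplied by monomials. Even if these have only $\Theta(\log n)$ bits, running the counting algorithm once per bit is slower than Bentley's method. This leaves the following question.

**Question 1.** *Can exact local polynomial estimates at $n$ arbitrary testing points be computed in $o(n\log^{d-1}n)$ time?*

We show that they can, for real data when $d\ge5$ and for fixed-point data when $d\ge3$. Table 1 compares the bounds. In the remaining low-dimensional cases we do not improve on Bentley's bound.

| Method | Data | Time | Working space |
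|---|---|---|---|
| Wang, Wu and Du (2018) | real | $(n+s)\log^dn$, expected | $n\log^dn$ |
| Bentley (1980), Langrené and Warin (2020) | real | $(n+s)\log^{d-1}n$ | $n$ |
| Theorem 1(a), $d\ge5$ | real | $(n+s)\log^{d-1}n\,/\,(\log\log n)^{d-4}$ | $n$ |
| Theorem 1(b), $d\ge3$ | $O(\log n)$ bits | $(n+s)\log^{d-1}n\,/\,(\log\log n)^{d-2}$ | $n$ |

*Table 1. Cost of exact local polynomial estimation, up to constant factors.*

The idea is as follows. A range tree whose degree is a small power of $\log n$ needs only $O((\log n/\log\log n)^{d-1})$ passes over the data. The price is that each pass must multiply many $B\times B$ matrices by vectors, with $B\approx\sqrt{\log n}$. Performing these products one at a time loses the whole gain. However, only $n^{o(1)}$ different matrices can occur, so a typical matrix is applied to a very large number of vectors. We perform such a batch with $O(\log^3B)$ operations per vector entry. The exponent $3$ does not depend on $d$, while the number of passes has fallen by a factor of order $\log^{d-1}B$.

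Several ingredients come from earlier work. Our decomposition into small blocks is close to that of Chan and Pătraşcu (2010). Exploiting repeated small subproblems is the Four Russians idea (Arlazarov et al. 1970). Using fast matrix multiplication to amortize a linear map over many inputs is also an old observation (see Paul 1976). Known bounds on rectangular exponents (Lotti and Romani 1983; Uznański 2026; Amanov, van den Berg and Zuiddam 2026) give $B^{o(1)}$ operations per entry. That is not enough here, because our entire gain is polylogarithmic in $B$. The algorithm of Coppersmith (1982) has polylogarithmic overhead, but it requires two large dimensions and we have only one. We therefore prove the bound we need in Section 3.4.

## 2. Local polynomial regression

This section defines the estimators and the models of computation. The dimension $d\ge2$, the polynomial degree $k\ge0$ and the kernel are fixed, and constants in $O(\cdot)$ may depend on them. Logarithms are to base two. We make no assumption on the distribution of the data.

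A *polyhedron* is an intersection of finitely many halfspaces, each open or closed. A kernel $K:\mathbb R^d\to[0,\infty)$ is *piecewise polynomial* if it is a finite sum of terms $p(u)\,\mathbb I[u\in P]$, where $p$ is a polynomial and $P$ is a polyhedron.

**Example 1.** The box kernel $\mathbb I[\|u\|_\infty\le1/2]$ is piecewise polynomial. So are products of univariate triangular, Epanechnikov, biweight or tricube kernels. The same holds for $K_0(\|u\|_\infty)$, where $K_0$ is any of these univariate kernels, because $\mathbb R^d$ can be partitioned into finitely many polyhedra on which $\|u\|_\infty$ is linear.

Let $\psi_z(x)$ list the monomials $(x-z)^\mu$ of total degree at most $k$, each once, beginning with the constant. For a testing point $z$ and a bandwidth $h>0$, define
$$
\hat\theta=\arg\min_\theta\sum_{i=1}^n\big(Y_i-\theta^\top\psi_z(X_i)\big)^2K\Big(\frac{X_i-z}{h}\Big),\tag{1}
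$$
taking the minimizer of least norm if there are several. The regression estimate $\hat m_n(z)$ is the first entry of $\hat\theta$.

The minimizers in (1) are the solutions of $G\theta=g$, where
$$
G=\sum_iK\Big(\frac{X_i-z}h\Big)\psi_z(X_i)\psi_z(X_i)^\top,\qquad g=\sum_iK\Big(\frac{X_i-z}h\Big)Y_i\,\psi_z(X_i).\tag{2}
$$
The solution of least norm is $G\eta$, where $\eta$ is any solution of $G^2\eta=g$. Gaussian elimination therefore yields $\hat\theta$ from $G$ and $g$ in constant time.

For density estimation we use the same reduction as Wang, Wu and Du, which is due to Cattaneo, Jansson and Ma (2020). Take $k\ge d$ and $Y_i=\hat F(X_i)$, where $\hat F$ is the empirical distribution function. The estimate $\hat f_n(z)$ is the coefficient of $\prod_j(x_j-z_j)$ in the fitted polynomial.

We use two standard models of computation.

1. The *word RAM* performs arithmetic, shifts, Boolean operations and memory accesses on $\Theta(\log(n+s))$-bit integers in unit time. In this model the coordinates, responses and bandwidths are fixed-point numbers with $O(\log n)$ bits. The kernel is described by rational numbers, and the outputs are exact fractions.
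2. The *real RAM* can also store real numbers, and it adds, subtracts, multiplies, divides and compares them in unit time. It cannot round a real number or read its digits. In this model the data are arbitrary reals.

Working space excludes the input and the output.

## 3. Our method

The main result is the following.

**Theorem 1.** *Fix $d\ge2$, $k\ge0$ and a piecewise polynomial kernel. Suppose we are given $n\ge4$ observations and testing points $z_1,\dots,z_s$ with bandwidths $h_1,\dots,h_s>0$. All regression estimates, or all density estimates if $k\ge d$, can be computed exactly and deterministically with $O(n)$ working space, in worst-case time*

*(a) $O\big((n+s)\log^{d-1}n\,/\,(\log\log n)^{\max(d-4,\,0)}\big)$ on the real RAM;*

*(b) $O\big((n+s)\log^{d-1}n\,/\,(\log\log n)^{d-2}\big)$ on the word RAM.*

We first reduce the estimates to dominance sums, and dominance sums to small matrix–vector products. After recovering Bentley's bound as a warm-up, we speed up these products in each model.

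### 3.1. Sufficient statistics as dominance sums

An instance of the *dominance sum problem* consists of $N$ items in $\mathbb R^d$ and relations $\lhd_1,\dots,\lhd_d\in\{<,\le\}$. Each item is either a *source* $p$ with a weight $w_p$, or a *query* $q$. For every query one must output
$$
\sum_{\text{sources }p}w_p\prod_{j=1}^d\mathbb I[p_j\lhd_jq_j].
$$

A piece of the kernel may be bounded by many more than $d$ halfspaces. The next lemma shows that this does not raise the dimension of the dominance problem. It is a version of the Heaviside relations of Varchenko and Gelfand (1987) that also holds on the bounding hyperplanes.

**Lemma 1.** *A finite product of indicators of open or closed halfspaces in $\mathbb R^d$ is an integer combination of products of at most $d$ of those indicators.*

*Proof.* It suffices to write a product of $d+1$ indicators as an integer combination of shorter products, and then iterate.

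Let $I_i$ be the indicator of $\{\varphi_i>0\}$ or of $\{\varphi_i\ge0\}$, where $\varphi_1,\dots,\varphi_{d+1}$ are affine functions. There is a vector $\lambda\ne0$ such that $\sum_i\lambda_i\varphi_i$ equals a constant $c$. Let $J$ be the support of $\lambda$. For $i\in J$, put $I_i'=1-I_i$ if $\lambda_i>0$, and $I'_i=I_i$ if $\lambda_i<0$. Then $I_i'(u)=1$ implies $\lambda_i\varphi_i(u)\le0$.

Replacing $\lambda$ by $-\lambda$ changes the sign of $c$ and complements every $I_i'$. We may therefore assume that either $c>0$, or $c=0$ and some $I'_i$ is the indicator of an open halfspace. In both cases the $I_i'$ cannot all equal one at the same point, so $\prod_{i\in J}I_i'\equiv0$.

Expanding this identity expresses $\prod_{i\in J}I_i$ as a signed sum of products over proper subsets of $J$. Multiplying by $\prod_{i\notin J}I_i$ finishes the proof. ∎

**Lemma 2.** *If $s\le n$, the estimates in Theorem 1 can be computed by solving $O(1)$ dominance sum instances with at most $2n$ items each, using $O(n)$ additional time and space. On the word RAM, the coordinates and weights in these instances are $O(\log n)$-bit integers.*

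*Proof.* By Lemma 1, $K$ is a finite sum of terms $p(u)\prod_{j=1}^d\mathbb I[a_j^\top u\lhd_jc_j]$. Shorter products are padded with the factor $\mathbb I[0\le0]$.

Substitute $u=(X_i-z)/h$ in (2) and expand all polynomials. Each entry of $G$ and $g$ becomes a sum of $O(1)$ terms of the form
$$
\rho(z,1/h)\sum_{i=1}^nY_i^{\epsilon}X_i^\mu\prod_{j=1}^d\mathbb I\big[a_j^\top X_i\lhd_ja_j^\top z+c_jh\big],
$$
where $\rho$ is a fixed polynomial, $\epsilon\in\{0,1\}$ and $|\mu|=O(1)$. The inner sum is a dominance sum. Its sources are the points $(a_j^\top X_i)_{j\le d}$ with weights $Y_i^\epsilon X_i^\mu$, and each pair $(z,h)$ gives the query $(a_j^\top z+c_jh)_{j\le d}$.

For density estimation, one preliminary instance with unit weights provides the integers $n\hat F(X_i)$.

On the word RAM, clearing a common denominator turns the coordinates and weights into $O(\log n)$-bit integers. The remaining work per testing point consists of $O(1)$ operations on fractions with $O(\log n)$ bits. ∎

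Theorem 1 will thus follow from the next statement.

**Theorem 2.** *For fixed $d\ge2$, dominance sums on $N$ items can be computed deterministically in $O(N)$ space. For real weights, the time on the real RAM is $O(N\log^{d-1}N/(\log\log N)^{\max(d-4,0)})$. For $O(\log N)$-bit integer inputs, the time on the word RAM is $O(N\log^{d-1}N/(\log\log N)^{d-2})$.*

### 3.2. Discretization and blocks

Sort the items along each coordinate, in $O(N\log N)$ time. In coordinate $j$, break ties by putting sources first if $\lhd_j$ is $\le$, and queries first otherwise. Let $\chi_j(x)\in\{0,\dots,N-1\}$ be the resulting rank of item $x$, and give every query weight zero. It is then enough to compute
$$
S(x)=\sum_yw_y\prod_{j=1}^d\mathbb I[\chi_j(y)<\chi_j(x)]\qquad\text{for every item }x.\tag{3}
$$

**Lemma 3.** *Let $b\ge2$ be a power of two with $B:=b^{d-1}\le N$, and let $H=\lceil\log N/\log b\rceil$. The sums (3) can be computed in $H^{d-1}$ rounds and $O(N)$ space. Each round takes $O(N)$ time, plus the time for $\lceil N/B\rceil$ mutually independent products $Av$. In each product, $v$ is a vector of $B$ weights and $A\in\{0,1\}^{B\times B}$. The matrix $A$ is determined by a string of $B(1+\log B)$ bits, which we call its type.*

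*Proof.* Write every rank with $H$ digits in base $b$, most significant first. There is one round for each $\ell\in\{1,\dots,H\}^{d-1}$. For an item $x$, define:

- its *key* $\kappa(x)$, which lists the first $\ell_j-1$ digits of $\chi_j(x)$ for each $j<d$;
- its *digit vector* $\delta(x)\in\{0,\dots,b-1\}^{d-1}$, which lists the $\ell_j$-th digit of $\chi_j(x)$ for each $j<d$.

Two distinct ranks are ordered by the first digit in which they differ. Hence $S(x)=\sum_\ell S_\ell(x)$, where
$$
S_\ell(x)=\sum_yw_y\,\mathbb I\big[\kappa(y)=\kappa(x),\ \delta(y)<\delta(x),\ \chi_d(y)<\chi_d(x)\big]
$$
and $\delta(y)<\delta(x)$ means strict inequality in every component.

In round $\ell$, sort the items by $(\kappa,\chi_d)$. This is a tuple of $d$ integers smaller than $N$, so radix sort takes $O(N)$ time. Call a maximal sequence of items with equal keys a *run*. Then $S_\ell(x)$ is the total weight of the earlier items in the run of $x$ that have a smaller digit vector.

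Cut the sorted list into *blocks* of $B$ consecutive items. Pad the last block with a new run of items of weight zero. We compute the contributions to $S_\ell(x)$ from earlier blocks and from the block of $x$ separately.

*Earlier blocks.* Only the first run of a block can have members in earlier blocks. While scanning the blocks, maintain a table with $b^{d-1}=B$ entries that records the total weight of those members for each digit vector. The $(d-1)$-dimensional prefix sums of this table take $O(B)$ time to compute. Each item of the first run then obtains its contribution by one lookup.

To advance to the next block, clear the table if that block begins in a different run from the current one. Then add the items of the current block that lie in the first run of the next block. This also takes $O(B)$ time, so the whole scan takes $O(N)$ time.

*The same block.* These contributions form the vector $Av$, where $v$ lists the weights of the block and
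$$
A_{xy}=\mathbb I[\,y\text{ precedes }x\text{ in the same run, and }\delta(y)<\delta(x)\,].
$$
This matrix is determined by the $B$ digit vectors, which have $\log B$ bits each, and by $B$ further bits marking where runs begin.

All rounds reuse the same arrays, so the space is $O(N)$. ∎

### 3.3. Direct multiplication: a warm-up

With $b=2$, each product in Lemma 3 takes constant time. This gives Bentley's bound of $O(N\log^{d-1}N)$ time in linear space.

If only $N'$ of the items are sources, or only $N'$ are queries, the relevant parts of all products can be evaluated directly in $O(BN')$ time per round. One can then afford $B\approx N/N'$, which is the known gain for unbalanced instances.

In the balanced case, direct multiplication costs $O(NB)$ per round. Applying Bentley's algorithm inside each block costs $O(N\log^{d-1}B)$ per round, which exactly cancels the saving in the number of rounds. The next two subsections reduce the cost per round to $O(N\log^3B)$ on the real RAM and $O(N\log B)$ on the word RAM.

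### 3.4. Batched products by one convolution

**Lemma 4.** *For every $B\ge2$ there is an integer $1\le r\le2^{O(\log^2B)}$ such that any real $B\times B$ matrix can be multiplied by any $r$ real vectors in $O(rB\log^3B)$ operations. The algorithm uses $2^{O(\log^2B)}$ space. It requires deterministic preprocessing that depends only on $B$ and takes $2^{O(\log^2B)}$ time.*

The proof embeds many products in one convolution over an abelian group, as in Cohn et al. (2005). Classifying positions by their zero patterns and removing conflicts at random follows Coppersmith and Winograd (1990). Excluding unwanted terms by their support sizes is the device used in fast subset convolution (Björklund et al. 2007).

*Proof.* After padding with zeros we may assume $B=3^t$ with $t\ge1$.

**Step 1: the layout.** Let $\Sigma=\mathbb Z_2\times\mathbb Z_2$, a group with three nonzero elements. Let $L$ and $R$ be disjoint sets of $4t^2$ indices each, and put
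$$
\Gamma=\Sigma^{L\cup R}\cong\mathbb Z_2^{16t^2}.
$$
For $x\in\Gamma$, let $\operatorname{supp}x\subseteq L\cup R$ be the set of indices at which $x$ is nonzero. The *height* of $x$ is
$$
\operatorname{ht}(x)=|L\cap\operatorname{supp}x|-|R\cap\operatorname{supp}x|.
$$

A *class* is a pair $(U,V)$ with $U\subseteq L$, $V\subseteq R$ and $|U|=|V|=t$. Exactly $3^t=B$ elements of $\Gamma$ have support $U$. Enumerate them as $\alpha_{U,1},\dots,\alpha_{U,B}$. In the same way, enumerate the elements with support $V$ as $\beta_{V,1},\dots,\beta_{V,B}$.

A *slot* is a triple $(U,V,c)$, where $(U,V)$ is a class, $c\in\Gamma$ vanishes on $U\cup V$, and
$$
|L\cap\operatorname{supp}c|=|R\cap\operatorname{supp}c|=\nu\qquad\text{for some }\nu\in[3t^2-t,\,3t^2].
$$
The *input cells* of the slot are the $B$ elements $c+\beta_{V,j}$, which have height $-t$. Its *output cells* are the $B$ elements $c+\alpha_{U,i}$, which have height $t$.

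A class $(U',V')\neq(U,V)$ is a *rival* of the slot $(U,V,c)$ if at least one of the following holds:

- (i) $U'\cap\operatorname{supp}c=\emptyset$ and $V'\subseteq V\cup\operatorname{supp}c$;
- (ii) $V'\cap\operatorname{supp}c=\emptyset$ and $U'\subseteq U\cup\operatorname{supp}c$.

Each of the two conditions is satisfied by $\binom{4t^2-\nu}t\binom{\nu+t}t$ classes. A slot therefore has at most $2D$ rivals, where
$$
D=\binom{t^2+t}t\binom{3t^2+t}t.
$$
Given a family $\mathcal F$ of classes, call a slot *good* if its class belongs to $\mathcal F$ and none of its rivals does.

**Step 2: there are many good slots.** Let $\pi_i$ be the probability that a binomial variable with parameters $4t^2$ and $3/4$ equals $i$. Its mean is $3t^2$ and its variance is $3t^2/4$. By Stirling's formula, there is an absolute constant $c_0>0$ such that $\pi_i\ge c_0/t$ whenever $|i-3t^2|\le t$.

Let $M_\nu$ be the number of slots with parameter $\nu$. We count pairs consisting of such a slot and one of its input cells $y$. The element $y$ has $\nu$ nonzero entries in $L$ and $\nu+t$ in $R$, so there are $|\Gamma|\pi_\nu\pi_{\nu+t}$ choices for it. Given $y$, the set $U$ is any $t$-subset of $L\setminus\operatorname{supp}y$, and $V$ is any $t$-subset of $R\cap\operatorname{supp}y$. The element $c$ is then obtained from $y$ by erasing the entries in $V$. Thus
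$$
BM_\nu=|\Gamma|\,\pi_\nu\pi_{\nu+t}\binom{4t^2-\nu}t\binom{\nu+t}t\ \ge\ |\Gamma|\,\frac{c_0^2}{t^2}\binom{t^2}t\binom{3t^2}t.
$$
For every integer $a\ge t^2$,
$$
\binom{a+t}t\Big/\binom at=\prod_{i=0}^{t-1}\Big(1+\frac t{a-i}\Big)\le\exp\Big(\frac{t^2}{t^2-t+1}\Big)\le e^2.
$$
Hence $\binom{t^2}t\binom{3t^2}t\ge e^{-4}D$. Summing over the $t+1$ values of $\nu$, the total number $M$ of slots satisfies
$$
M\ge\frac{c_0^2}{e^4}\cdot\frac{|\Gamma|\,D}{Bt}.\tag{4}
$$

Let $\zeta_C\in\{0,1\}$ indicate whether the class $C$ belongs to $\mathcal F$. The number of good slots is at least
$$
Q=\sum_{\text{slots }(U,V,c)}\zeta_{(U,V)}\Big(1-\sum_{\text{rivals }C\text{ of }(U,V,c)}\zeta_C\Big),
$$
because a good slot contributes $1$ and any other slot contributes at most $0$. If the $\zeta_C$ are independent with mean $1/(4D)$, then $\mathbb EQ\ge M/(8D)$.

The polynomial $Q$ is multilinear of degree two and has $2^{O(t^2)}$ terms. Its conditional expectations are fractions with $O(t^2)$ bits. Fixing the variables one at a time, without decreasing the conditional expectation, therefore finds a family $\mathcal F$ with $Q\ge M/(8D)$ in $2^{O(t^2)}$ time.

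Fix this family and let $r$ be the number of good slots. Then $1\le r\le M\le2^{O(t^2)}$, and (4) gives
$$
|\Gamma|=O(rBt).\tag{5}
$$
The preprocessing stores the input and output cells of all good slots. It also stores the elements $\alpha_{U,i}+\beta_{V,j}$ for all $(U,V)\in\mathcal F$.

**Step 3: the convolution.** We first check that distinct good slots have disjoint sets of input cells. Suppose that $y$ is an input cell of the good slots $(U,V,c)$ and $(U',V',c')$. Then $\operatorname{supp}y=V\cup\operatorname{supp}c$ avoids $U'$ and contains $V'$, so condition (i) holds. Since $(U',V')\in\mathcal F$ cannot be a rival of a good slot, the two classes are equal. Both $c$ and $c'$ are then obtained from $y$ by erasing $V$, so $c=c'$.

Given the matrix $A$ and $r$ vectors, assign one vector to each good slot. Define two arrays $E,F:\Gamma\to\mathbb R$ by
$$
\begin{aligned}
E(\alpha_{U,i}+\beta_{V,j})&=A_{ij}&&\text{for }(U,V)\in\mathcal F\text{ and }i,j\le B,\\
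F(c+\beta_{V,j})&=v_j&&\text{if }v\text{ is assigned to }(U,V,c)\text{ and }j\le B,
\end{aligned}
$$
with all other entries zero. The array $E$ is well defined because $\alpha_{U,i}+\beta_{V,j}$ determines $U,V,i,j$. The array $F$ is well defined by the disjointness just proved.

Let $(E*F)(x)=\sum_{\sigma+y=x}E(\sigma)F(y)$. We claim that if $v$ is assigned to $(U,V,c)$, then
$$
(E*F)(c+\alpha_{U,i})=(Av)_i\qquad\text{for all }i\le B.\tag{6}
$$

Put $x=c+\alpha_{U,i}$ and consider a nonzero term $E(\sigma)F(y)$ with $\sigma+y=x$. We have $\sigma=\alpha_{U',i'}+\beta_{V',j}$ for some $(U',V')\in\mathcal F$. Moreover, $\operatorname{ht}(x)-\operatorname{ht}(y)=2t$. The elements $x$ and $y$ differ only at the $2t$ indices of $U'\cup V'$, and each of these indices can raise the height by at most one. Each must therefore raise it by exactly one. This means that $y$ vanishes on $U'$ and $x$ vanishes on $V'$.

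It follows that $x$ agrees with $\alpha_{U',i'}$ on $U'$. In particular, $\operatorname{supp}x=U\cup\operatorname{supp}c$ contains $U'$ and avoids $V'$, which is condition (ii). Since the slot is good, $(U',V')=(U,V)$, and consequently $i'=i$. Every element of $\Gamma$ is its own inverse, so $y=x+\sigma=c+\beta_{V,j}$.

Conversely, for each $j$ the pair $\sigma=\alpha_{U,i}+\beta_{V,j}$, $y=c+\beta_{V,j}$ sums to $x$ and contributes $A_{ij}v_j$. This proves (6).

Finally, a convolution over $\mathbb Z_2^{16t^2}$ is computed exactly by three Walsh–Hadamard transforms, a pointwise product and a rescaling. This takes $O(|\Gamma|t^2)$ operations, which is $O(rBt^3)$ by (5). ∎

### 3.5. Fixed-point data and table lookup

When the weights have $O(\log N)$ bits, each product can be performed on its own. A whole block is too long to index a table, but a few bits from each of its weights are not.

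**Lemma 5.** *Let $B$ be a power of two with $2\le B\le\sqrt{\log N}$, and let $N$ be sufficiently large. After $o(N)$ preprocessing time, each product in Lemma 3 with $O(\log N)$-bit integer weights takes $O(B\log B)$ time on the word RAM.*

*Proof.* Let $\gamma=\lfloor\log N/(2B)\rfloor$. For large $N$ we have $\gamma\ge\log B$ and $\frac14\log N\le B\gamma\le\frac12\log N$. By linearity, we may treat positive and negative weights separately and split each weight into $O(1)$ pieces of $B\gamma$ bits. So assume that
$$
v=\sum_{a=0}^{B-1}2^{\gamma a}v^{(a)},\qquad v^{(a)}\in\{0,\dots,2^\gamma-1\}^B.
$$
We view $v$ as a $B\times B$ array of $\gamma$-bit fields. Each row is stored in one word, and the columns are the vectors $v^{(a)}$.

Such an array can be transposed in $O(B\log B)$ time by a standard method (Warren 2002). For $i=0,\dots,\log B-1$, exchange bit $i$ of the row index with bit $i$ of the column index. For each pair of rows whose indices differ only in bit $i$, this takes $O(1)$ shifts and Boolean operations with precomputed masks. After the transposition, each $v^{(a)}$ occupies one word.

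The entries of $Av^{(a)}$ are less than $B2^\gamma\le2^{2\gamma}$. We can therefore write $Av^{(a)}=p^{(a)}+2^\gamma q^{(a)}$ with $p^{(a)},q^{(a)}\in\{0,\dots,2^\gamma-1\}^B$. Tabulate the two words $p^{(a)}$ and $q^{(a)}$ for every type and every possible column. The table has
$$
2^{B(1+\log B)}\cdot2^{B\gamma}\le N^{1/2+o(1)}
$$
entries, each computable in $O(B^2)$ time.

With $B$ lookups we obtain all $p^{(a)}$ and $q^{(a)}$. Two more transpositions produce the entries of $p=\sum_a2^{\gamma a}p^{(a)}$ and $q=\sum_a2^{\gamma a}q^{(a)}$, one entry per word. Then $Av=p+2^\gamma q$. ∎

### 3.6. Summary of time and space complexity

Algorithm 1 assembles the preceding steps.

> **Algorithm 1.** Dominance sums on $N$ items.
>
> 1. Replace coordinates by ranks, and set $S(x)=0$ for every item $x$.
> 2. Let $b$ be the largest power of two with $B=b^{d-1}\le\sqrt{\log N}$. Run the preprocessing of Lemma 4 (real RAM) or Lemma 5 (word RAM).
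> 3. For each $\ell\in\{1,\dots,H\}^{d-1}$:
>    - Sort the items by $(\kappa,\chi_d)$, cut the list into blocks, and compute the type of each block.
>    - Add the contributions from earlier blocks to $S$.
>    - On the real RAM, group the blocks by type and apply Lemma 4 to $r$ blocks of one type at a time. On the word RAM, apply Lemma 5 to each block. Add the results to $S$.
> 4. Output $S(q)$ for every query $q$.

*Proof of Theorem 2.* For real weights and $d\le4$, use Section 3.3. In all other cases use Algorithm 1. We may assume that $N$ exceeds a constant depending on $d$, so that $b\ge2$.

Both $\log b$ and $\log B$ are $\Theta(\log\log N)$. The number of rounds is therefore
$$
H^{d-1}=O\big((\log N/\log\log N)^{d-1}\big).\tag{7}
$$
There are at most $T=2^{B(1+\log B)}=N^{o(1)}$ types. A type thus fits in a word, and counting sort groups the blocks by type in $O(N)$ time.

On the real RAM, the batch size $r$ in Lemma 4 is at most $2^{O((\log\log N)^2)}=N^{o(1)}$. The same bound holds for the space and preprocessing time of that lemma, and its indices fit in a word. Pad the last batch of each type with zero vectors. A round then has at most $\lceil N/B\rceil/r+T$ batches. Including the construction of one matrix per type, the products in a round cost
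$$
\Big(\frac{\lceil N/B\rceil}r+T\Big)\,O(rB\log^3B)+O(TB^2)=O(N\log^3B)+N^{o(1)}=O\big(N(\log\log N)^3\big).
$$

On the word RAM, Lemma 5 bounds the cost of a round by $O(N\log\log N)$.

Multiplying these costs by (7) gives the two stated running times. Both absorb the $O(N\log N)$ time for the initial sorting. The arrays of Lemma 3 occupy $O(N)$ space, and all other tables occupy $o(N)$. ∎

*Proof of Theorem 1.* Divide the testing points into $\lceil s/n\rceil$ groups of at most $n$ points. Process the groups one after another using Lemma 2 and Theorem 2, reusing the same $O(n)$ space. Since $n\lceil s/n\rceil\le n+s$, the total time is as stated. ∎

## 4. Discussion

**Kernel functions.** Wang, Wu and Du raised the question of kernels other than the box. Theorem 1 covers every piecewise polynomial kernel, including the Epanechnikov kernel in their $\ell_\infty$ formulation. Theorem 2 can also replace Bentley's algorithm in the decompositions of Langrené and Warin (2020), such as the one for the Laplacian kernel. Gaussian kernels and kernels supported on Euclidean balls are not covered.

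**Low dimensions.** The factor $t^3$ in Lemma 4 is the product of a factor $t$ from (5) and a factor $t^2$ from the transforms. A Walsh–Hadamard algorithm using $O(|\Gamma|\log^\vartheta|\Gamma|)$ operations would reduce it to $t^{1+2\vartheta}$. Any $\vartheta<1$ would then extend the gain in Theorem 1(a) to $d=4$. Similarly, transposition in $o(B\log B)$ time would extend the gain in Theorem 1(b) to $d=2$. Related savings were recently obtained for the discrete Fourier transform (OpenAI 2026) and for data rearrangement in external memory (Li, Li and Liu 2026). We have not adapted them to our setting, and our proofs do not use them.

**Lower bounds.** For $n$ points and $n$ boxes, Chazelle (1997) proved that $\Omega(n(\log n/\log\log n)^{d-1})$ operations are necessary in the offline semigroup model. The running times of Algorithm 1 exceed this quantity by factors of $(\log\log n)^3$ and $\log\log n$, whose exponents do not depend on $d$. This comparison does not prove near-optimality, because the semigroup model allows neither subtraction nor bit manipulation.

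**Online queries and practical cost.** Our algorithms process testing points in batches, whereas the data structure of Wang, Wu and Du can answer them one at a time. Our improvement is also purely asymptotic. The group in Lemma 4 already has $2^{64}$ elements when $t=2$, and we report no numerical experiments.

## 5. Conclusion

Exact local polynomial estimates at $n$ arbitrary points can be computed in $o(n\log^{d-1}n)$ time and linear space. This holds for every piecewise polynomial kernel, for real data when $d\ge5$ and for fixed-point data when $d\ge3$. The saving is a power of $\log\log n$ whose exponent grows linearly with $d$. We leave open the remaining low-dimensional cases, and whether the exponent $d-1$ of $\log n$ can itself be reduced.
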